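\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathcal D}
\newcommand{\PP}{\mathcal P}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Limits on state preparation for a register of open qubits\\ under controls of any duration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the fidelity with which a state of $n$ open qubits can be prepared by open-loop control of unlimited duration. Each qubit decays at the rate $\gamma$, single-qubit coherent and incoherent controls are unbounded, and two-qubit couplings are tunable up to a strength $J$. Put $\alpha=\gamma/J$ and fix $0<\delta<1$. We first take as the target the output of a random circuit of sufficiently large depth $d\le2^{n/4}$, acting on patches of $O(\log d)$ qubits along a path in a coupling graph of bounded degree. With high probability, the best fidelity lies between $\exp(-C_0n\min\{1,\alpha d\})$ and $\exp(-\frac n{25}\min\{1,\alpha d^{1-\delta}\})$ for all $\alpha$. Each equally noisy ancilla multiplies the upper bound by two. For a Haar-random target, a connected graph and no ancillas, we locate the threshold for accurate preparation at $\alpha=2^{-n+o(n)}$ and find the exact exponents when $\alpha=2^{-bn}$ with $b\ge0.601$. For fixed $\alpha$, however small, and large $n$, the fidelity is with high probability at most $3q^n$, where $q=\sqrt2(1+\sqrt2)^{-1/\sqrt2}\approx0.7583$. The upper bounds hold for every single-qubit GKSL noise with the same total rate on all qubits.
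\end{abstract}

\maketitle

Nearly every use of a quantum device begins with the preparation of a prescribed state, and the device exchanges energy with its surroundings while this is done. Optimal control reduces the resulting error, but a numerical search cannot tell whether a longer or stronger pulse would do better~\cite{Koch}. That is a question about the reachable set, which collects the results of all admissible controls over all times.

For Gorini--Kossakowski--Sudarshan--Lindblad (GKSL) equations, Lie-theoretic methods give accessibility criteria and obstructions to exact controllability~\cite{Altafini,Dirr}. If every unitary can be applied instantly, the problem reduces to one for the spectrum of the state~\cite{Malvetti}. Speed limits and semidefinite certificates address preparation in a given time~\cite{Larsen,Naceur}. For unlimited time and a Hamiltonian that is partly of limited strength, sharp results are available for one qubit. Lokutsievskiy and Pechen showed that a decaying qubit with frequency $\omega$ and one unbounded driving field misses a region whose size is of order $\gamma/\omega$~\cite{LP}. Abraamian, Lokutsievskiy and Pechen then found the boundary of this region exactly~\cite{ALP}. Their method is planar, and it leaves open how the limit grows with the number of qubits.

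For many qubits, one expects the fidelity to fall exponentially with the volume of the circuit that prepares the state~\cite{Arute}. This rule describes one way of preparing the state. To make it a limit, one has to exclude all other ways. Counting arguments exclude short protocols~\cite{Poulin,Kliesch,Brandao,Chen}. Under depolarizing noise long protocols are useless, because entropy accumulates~\cite{ABIN,SFGP}.

Spontaneous decay is different, since it also removes entropy. Ben-Or, Gottesman and Hassidim showed that it can serve as a refrigerator for error correction, so that a computation can run for an exponentially long time without measurements or fresh qubits~\cite{BGH}; see also~\cite{Shtanko}. Hence the loss of memory proved for noisy circuits with random gates~\cite{Mele} does not extend to optimized protocols. Lower bounds on the overhead of fault tolerance~\cite{Fawzi,Bharti} concern the storage of unknown states. We know of no earlier fidelity bound for spontaneous decay that strengthens with the complexity of the target and holds for all durations.

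Here we prove such bounds. Consider $M=n+a$ qubits on the vertices of a graph with degrees at most $\Delta$, where $\Delta\ge2$. The first $n$ qubits carry the target and the other $a$ are ancillas. The state obeys
\begin{align}
\dot\rho={}&-\ii\Big[\sum_jh_j(t)+\sum_eh_e(t),\rho\Big]+\gamma\sum_j\DD[\sigma_j^-]\rho\notag\\
&+\gamma\sum_j\nu_j(t)\big(\DD[\sigma_j^-]+\DD[\sigma_j^+]\big)\rho,\label{eq:main}
\end{align}
with $\DD[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$. The single-qubit Hamiltonians $h_j$ and the incoherent controls $\nu_j\ge0$~\cite{PR} may be as large as desired. On each edge $e$ there is an arbitrary two-qubit Hamiltonian with $\|h_e\|\le J$. All controls are piecewise continuous. There is no measurement feedback, and no reset other than the decay itself. The coupling $J$ takes over the role that $\omega$ has in~\cite{LP,ALP}, and we write $\alpha=\gamma/J$.

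The register starts in its ground state. For a pure state $\psi$ of $n$ qubits, the \emph{ultimate fidelity} is
\[
\boxed{F(\psi)=\sup\,\langle\psi|\Tr_{\rm anc}\rho(T)|\psi\rangle,}
\]
where the supremum runs over all controls and all $T\ge0$. Our results are as follows.
\begin{enumerate}
\item We bound $F$ for most members of any ensemble of targets whose mutual overlaps are small (Theorem~\ref{thm:general}).
\item For outputs of patched random circuits of depth $d$ and no ancillas, we determine $\ln F$ up to a factor $O(d^\delta)$, uniformly in $n$ and $\alpha$ (Theorem~\ref{thm:circuits}).
\item For Haar-random targets and no ancillas, we find the threshold for accurate preparation, the exponents on both sides of it, and a ceiling on the fidelity per qubit that is the same for every fixed $\alpha$ (Theorem~\ref{thm:haar}).
\item We give explicit protocols for all the lower bounds on $F$ (Appendix).
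\end{enumerate}

All upper bounds on $F$ remain true if $\DD[\sigma_j^-]$ in the first line of~\eqref{eq:main} is replaced by any piecewise continuous single-qubit dissipator
\begin{equation}\label{eq:noise}
\DD_j(t)=\sum_r\DD[L_{jr}(t)],\qquad \sum_r\Tr L_{jr}^\dagger L_{jr}=1,
\end{equation}
with traceless $L_{jr}$. The type of noise may therefore depend on the drive, as long as the total rate stays equal to $\gamma$.

\textit{The bound on the fidelity}---The function
\[
\varphi(\tau)=e^{-\tau/2}\cosh(\tau/\sqrt2)
\]
attains its minimum at $\tau_*=\sqrt2\ln(1+\sqrt2)\approx1.246$, with the value
\[
\boxed{q=\sqrt2\,(1+\sqrt2)^{-1/\sqrt2}=0.7583\ldots}
\]
Let $\psi$ be a random pure state of $n$ qubits and $\psi'$ an independent copy. We measure their overlap per qubit by
\[
f_k=\big(\E\,|\langle\psi|\psi'\rangle|^{2k}\big)^{1/(nk)}.
\]
The expectation is the $k$-th frame potential of the ensemble. For Haar-random states and fixed $k$, $f_k\to\frac12$ as $n\to\infty$.

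\begin{theorem}\label{thm:general}
For every $0<\varepsilon\le\frac1{10}$ there is $C(\varepsilon)$ with the following property. If $k\ge\Delta^{C(\varepsilon)}$ is even, then with probability at least $1-e^{-\varepsilon nk/4}$,
\begin{equation}\label{eq:general}
\boxed{F(\psi)\le2^a\big(e^{\varepsilon}\sqrt{2qf_k}\big)^{n\min\{1,\,\alpha k^{1-\varepsilon}\}}}
\end{equation}
simultaneously for all $\gamma,J>0$.
\end{theorem}

The mechanism is spectral. As an operator on $2\times2$ matrices, $\DD[\sigma^-]$ has a Hermitian part with eigenvalues $-\frac12,-\frac12,\frac12(-1\pm\sqrt2)$. The positive eigenvalue reflects the cooling. Hamiltonians contribute only to the anti-Hermitian part, so they cannot change this spectrum. It follows that after a time $\tau_*/\gamma$ the evolution has Hilbert--Schmidt norm at most $(2q)^M$, whatever the controls, compared with $2^M$ for a unitary evolution. This restricts what the earlier history can pass on to the final state. The remaining time interval is short enough for a counting argument.

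\textit{Outputs of random circuits}---Let $n$ be even and let the target qubits lie along a path of the graph. Given $d\le2^{n/4}$, let $m$ be the smallest even integer with $m\ge4\log_2d$. Cut the path into patches of even sizes in $[m,2m)$. On each patch, apply to the ground state an independent brickwork circuit of depth $d$ with Haar-random two-qubit gates and periodic boundary conditions, as defined in~\cite{Chen}. We call the result a \emph{patched random state of depth $d$}.

\begin{theorem}\label{thm:circuits}
For every $0<\delta<1$ there is $C(\delta)$ such that, if $\Delta^{C(\delta)}\le d\le2^{n/4}$, a patched random state of depth $d$ satisfies, with probability at least $1-e^{-n}$,
\[
\boxed{e^{-C_0n\min\{1,\alpha d\}}\le F(\psi)\le2^ae^{-\frac n{25}\min\{1,\alpha d^{1-\delta}\}}}
\]
simultaneously for all $\gamma,J>0$. Here $C_0$ is an absolute constant.
\end{theorem}

For $\alpha d\le1$ the lower bound comes from running the circuit. Without ancillas, no combination of pulse shaping, recompilation, cooling and autonomous error correction improves its exponent by more than a factor $O(d^\delta)$.

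The depth need not grow with $n$. For fixed $\Delta$ and small fixed $\alpha$, some products of clusters of $O(\log(1/\alpha))$ qubits already have a fidelity per qubit of at most $e^{-1/25}$. In the limit $n\to\infty$, adding $o(n)$ ancillas does not change this.

The upper bound also holds if the patched circuit is followed by any independent circuit, for example a second round on shifted patches as in~\cite{SHH}. For ordinary brickwork circuits on a ring, with no patches, we obtain the following. If $\alpha$ and $\Delta$ are fixed, there is $C'$ such that outputs of depth $C'n$ satisfy $F\le2^a\,0.88^n$ with probability tending to one as $n\to\infty$.

\textit{Generic pure states}---Next we let the noise decrease with $n$ and ask when a typical state can be reached. Put $b_0=\log_2(2q)=0.6008\ldots$

\begin{theorem}\label{thm:haar}
Let $a=0$, let the coupling graphs be connected and of arbitrary degree, and let $\psi$ be Haar-random. Suppose that $-\frac1n\log_2\alpha\to b\in[0,\infty)$. Then, with probability tending to one as $n\to\infty$,
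\begin{align*}
1-F(\psi)&=2^{-(b-1)n+o(n)}&&\text{if }b>1,\\
F(\psi)&=2^{-(1-b)n+o(n)}&&\text{if }b_0\le b\le1,\\
F(\psi)&\le3q^n&&\text{if }b<b_0.
\end{align*}
\end{theorem}

The first line is the many-qubit counterpart of the estimate in~\cite{LP}: the error is $\alpha\,2^{n+o(n)}$. The last line includes every fixed $\alpha>0$. The proofs of the upper bounds are in the Supplementary Material.

\textit{Conclusions}---Spontaneous decay lets a register correct its own errors for a very long time. For the targets considered here, this does not remove the exponential cost of preparing a complex state. Without ancillas, $-\ln F$ for a patched random state is the noise rate times the circuit volume, up to a factor $O(d^\delta)$, until it saturates at order $n$.

We have determined exponents, and not an exact boundary as is possible for one qubit. We do not know whether $q$ is optimal, whether the factor $d^\delta$ can be removed, or whether Theorem~\ref{thm:circuits} holds for brickwork circuits without patches. Measurement feedback and fast resets are outside the model.

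\section{Appendix: protocols for the lower bounds}

Suppose that admissible Hamiltonians on the $n$ target qubits would prepare a state $\chi$ in time $T$ if there were no noise. We claim that
\begin{equation}\label{eq:lower}
F(\psi)\ge e^{-\gamma nT/2}|\langle\psi|\chi\rangle|^2.
\end{equation}
We use a standard decoupling sequence~\cite{VKL}. Divide $[0,T]$ into an even number of equal intervals and apply $\sigma_x^{\otimes n}$ after each of them. During every second interval, conjugate the Hamiltonians by $\sigma_x^{\otimes n}$. The flips are limits of admissible pulses, and conjugation preserves the bound $\|h_e\|\le J$.

In the frame that follows the flips, the Hamiltonian is the intended one and the dissipator alternates between $\DD[\sigma^-]$ and $\DD[\sigma^+]$. As the intervals shrink, it averages to
\[
\tfrac\gamma2\big(\DD[\sigma^-]+\DD[\sigma^+]\big)=\tfrac\gamma4\big(\DD[\sigma_x]+\DD[\sigma_y]\big)
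\]
on each qubit. This describes random Pauli kicks at the total rate $\gamma n/2$. No kick occurs with probability $e^{-\gamma nT/2}$, which proves~\eqref{eq:lower}.

Any gate on an edge can be performed in time $\pi/J$. A ring can be folded onto a path so that neighbours on the ring are at distance at most two. A patched circuit of depth $d$ therefore takes time $O(d/J)$, and~\eqref{eq:lower} gives $F\ge e^{-C_0\alpha nd}$. Preparing the best basis state gives $F\ge2^{-n}$. Together these prove the lower bound in Theorem~\ref{thm:circuits}.

Now let $\psi$ be arbitrary and $1\le s\le n$. Some basis state of the last $n-s$ qubits has probability at least $2^{s-n}$ in $\psi$. Let $\chi$ be the normalized projection of $\psi$ on it. Every state of $s$ qubits can be prepared with $O(2^s)$ one- and two-qubit gates~\cite{SBM}. On a connected graph each gate needs $O(n)$ swaps. Hence
\begin{equation}\label{eq:lowerhaar}
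F(\psi)\ge2^{s-n}\exp(-C\alpha n^22^s).
\end{equation}
For $b>1$ take $s=n$. For $0<b\le1$ take $s=\min\{n,\lfloor\log_2(1/\alpha n^2)\rfloor\}$. This gives the lower bounds on $F$ in Theorem~\ref{thm:haar}.

\onecolumngrid
\newpage
\begin{center}\large\bf Supplementary Material\end{center}

We prove the upper bounds for the general noise~\eqref{eq:noise}. Matrices on $M$ qubits are regarded as vectors in $\mathcal K=(\mathbb C^4)^{\otimes M}$ with the Hilbert--Schmidt inner product, and $|v|$ is the length of such a vector. For an operator $Y$ on $\mathcal K$, we write $Y^*$ for its adjoint, $\|Y\|$ for its operator norm and $\|Y\|_p$ for its Schatten norms. A target $\psi$ is represented by the unit vector
\[
v_\psi=|\psi\rangle\langle\psi|\otimes2^{-a/2}I_{\rm anc}.
\]

\section{Reduction to the final part of a protocol}

We may assume that $\nu_j\equiv0$. Indeed, the last term of~\eqref{eq:main} equals $\frac\gamma2\sum_j\nu_j(\DD[\sigma_{x,j}]+\DD[\sigma_{y,j}])$. The solution is therefore an average of solutions with $\nu_j\equiv0$ interrupted by Pauli kicks at Poisson times. Each kick is a limit of coherent pulses, and the fidelity is linear in the state. Also, free decay preserves the ground state, so a protocol can be preceded by an idle period and made as long as we wish.

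Let $\Sset$ be the set of Hermitian $4\times4$ matrices $S$ such that
\[
\Tr e^{2\tau S}\le4\varphi(\tau)^2\quad\text{for all }\tau\in\mathbb R.
\]
This set is closed and invariant under unitary conjugation. It is convex because $\Tr\exp$ is convex. Letting $\tau\to\pm\infty$ shows that $\|S\|\le\frac12(1+\sqrt2)<2$ on $\Sset$.

\begin{lemma}\label{lem:noise}
The Hermitian part of every dissipator of the form~\eqref{eq:noise} lies in $\Sset$.
\end{lemma}

\begin{proof}
By convexity it suffices to treat one traceless $L$ with $\Tr L^\dagger L=1$. A traceless $2\times2$ matrix has zero diagonal in some orthonormal basis. Up to unitary conjugation and a phase, we thus have $L=x\sigma^-+y\sigma^+$ with $x,y\ge0$ and $x^2+y^2=1$. Put $\lambda=2xy\in[0,1]$.

In the basis $(I,\sigma_x,\sigma_y,\sigma_z)/\sqrt2$, the matrix of $\DD[L]$ has diagonal $(0,-\frac{1-\lambda}2,-\frac{1+\lambda}2,-1)$. Its only other entry maps $I$ to $\sigma_z$ and equals $y^2-x^2$, whose square is $1-\lambda^2$. The Hermitian part $S$ therefore has the eigenvalues $\frac12(-1\pm\lambda)$ and $\frac12(-1\pm\sqrt{2-\lambda^2})$. Since $\lambda^{2i}+(2-\lambda^2)^i\le2^i$ for $i\ge1$, a comparison of power series gives
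\[
\Tr e^{2\tau S}=2e^{-\tau}\big(\cosh(\lambda\tau)+\cosh(\sqrt{2-\lambda^2}\,\tau)\big)\le2e^{-\tau}\big(1+\cosh(\sqrt2\,\tau)\big)=4\varphi(\tau)^2.\qedhere
\]
\end{proof}

We now enlarge the control system. For $A,\tau>0$, let $\PP(A,\tau)$ be the set of propagators on $\mathcal K$, over $s\in[0,1]$, of piecewise continuous generators
\begin{equation}\label{eq:class}
\sum_jB_j(s)+\sum_eB_e(s)+\tau\sum_jS_j(s).
\end{equation}
Here $B_j$ is any anti-Hermitian operator on the $j$-th factor $\mathbb C^4$, $B_e$ is anti-Hermitian on the two factors of $e$ with $\|B_e\|\le A$, and $S_j\in\Sset$ acts on the $j$-th factor. These propagators need not be quantum channels.

Let $\Phi$ be the channel describing the last $T$ time units of a protocol. Reverse and rescale time, and include the anti-Hermitian parts of the dissipators in the $B_j$. Lemma~\ref{lem:noise} then shows that
\begin{equation}\label{eq:member}
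\Phi^*\in\PP(A,\gamma T)\quad\text{whenever }2JT\le A.
\end{equation}
Define
\[
\Lambda_{A,\tau}(\psi)=\sup_{\Psi\in\PP(A,\tau)}|\Psi v_\psi|.
\]
This quantity does not depend on $\gamma$ or $J$. The next lemma, an application of Stein's interpolation method~\cite{Stein}, shows that it controls $F$ at all noise strengths.

\begin{lemma}\label{lem:interp}
If $0<\theta\le\min\{1,\alpha A/(2\tau)\}$, then $F(\psi)\le2^{a/2}\Lambda_{A,\tau}(\psi)^\theta$.
\end{lemma}

\begin{proof}
Take $T=\theta\tau/\gamma$, so that $2JT\le A$. Let $\rho_0$ be the state at the start of the last $T$ time units. Since $|\rho_0|\le1$, the fidelity of the protocol is
\[
2^{a/2}\langle\rho_0,\Phi^*v_\psi\rangle\le2^{a/2}|\Phi^*v_\psi|.
\]
By~\eqref{eq:member}, $\Phi^*$ has a generator~\eqref{eq:class} with $\theta\tau$ in place of $\tau$. Replace $\theta$ in this generator by a complex number $z$, and call the propagator $\Psi(z)$. The function $\Psi(z)v_\psi$ is entire and is bounded on the strip $0\le\operatorname{Re}z\le1$.

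For $\operatorname{Re}z=0$, the operator $\Psi(z)$ is unitary. For $z=1+\ii y$, the terms $\ii y\tau S_j$ can be absorbed in the unrestricted $B_j$, so $\Psi(z)\in\PP(A,\tau)$. The three-lines theorem gives $|\Psi(\theta)v_\psi|\le\Lambda_{A,\tau}(\psi)^\theta$.
\end{proof}

\section{Singular values of the propagators}

Estimating singular values of a propagator through the Hermitian part of its generator is classical. It was used in~\cite{Caro} to study the divisibility of quantum channels. We need the following form.

\begin{lemma}\label{lem:schatten}
Let $Y$ be the propagator over $[0,l]$ of a piecewise continuous generator whose Hermitian part is at most
\[
\frac1l\Big(\tau\sum_jS_j(s)+\kappa M\Big),\qquad S_j(s)\in\Sset.
\]
Finitely many unitary operators may be inserted at arbitrary times. Then, for $p\ge1$,
\[
\|Y\|\le e^{(2\tau+\kappa)M},\qquad\|Y\|_p\le e^{\kappa M}\big(2\varphi(p\tau/2)\big)^{2M/p}.
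\]
\end{lemma}

\begin{proof}
By the Trotter formula, $Y$ is a limit of products $U_0\prod_{i=1}^ue^{R_i/u}U_i$ as $u\to\infty$. Here the $U_i$ are unitary, and the $R_i$ are Hermitian with $R_i\le\tau\sum_jS_{j,i}+\kappa M$ and $S_{j,i}\in\Sset$. The first bound follows from $\|S_{j,i}\|\le2$. For the second, H\"older's inequality bounds the $p$-norm of the product by
\[
\prod_{i=1}^u\|e^{R_i/u}\|_{pu}=\prod_{i=1}^u\big(\Tr e^{pR_i}\big)^{1/(pu)}.
\]
Since $\Tr\exp$ is monotone, $\Tr e^{pR_i}\le e^{p\kappa M}\prod_j\Tr e^{p\tau S_{j,i}}\le e^{p\kappa M}\big(2\varphi(p\tau/2)\big)^{2M}$.
\end{proof}

\section{Covering the set of protocols}

The number of classes of protocols must have a logarithm that is linear in $M$ and almost linear in $A$. We achieve this by asking only that a single fixed average dominate every member of a class. The proof uses the formula for the derivative of a propagator in a parameter~\cite{Wilcox} and the usual count of nested local commutators, as in~\cite{KMS}.

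\begin{lemma}\label{lem:cover}
Let $A\ge4$, $0<\tau\le2$ and $0<\xi\le\frac12$, and let $r\ge1$ be an integer. Put
\[
K=300\Delta,\qquad\eta=9KA\xi^r,\qquad\kappa=12K\xi+\eta.
\]
Then $\PP(A,\tau)$ is a union of at most $\exp(C_rK^{r+1}MA\xi^{-2})$ classes, where $C_r$ depends only on $r$. To each class belong an operator $Y_0$ and a positive measure $\mu$ on operators, of mass at most $e^{\eta M}$, such that:
\begin{enumerate}
\item[(a)] $|\Psi v|\le\int|Yv|\,d\mu(Y)$ for every $\Psi$ in the class and every $v\in\mathcal K$;
\item[(b)] $\mu$-almost every $Y$ obeys the bounds of Lemma~\ref{lem:schatten} with these $\tau$ and $\kappa$;
\item[(c)] every $\Psi$ in the class has the form $W\tilde\Psi$, where $W$ is a tensor product of $M$ unitaries and $\|\tilde\Psi-Y_0\|\le(e^{\eta M}-1)e^{(4+\kappa)M}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1.} Pass to the interaction picture with respect to $\sum_jB_j$. Then $\Psi=W\tilde\Psi$, with $W$ a tensor product of unitaries, and $|\Psi v|=|\tilde\Psi v|$. The generator of $\tilde\Psi$ is $G(s)=\sum_eB_e(s)+\tau\sum_jS_j(s)$, with new $B_e$ and $S_j$ that obey the same conditions as before.

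On each factor $\mathbb C^4$ use the $16$ tensor products of two Pauli matrices, identities included, as an operator basis. Expand each $B_e$ in $256$ \emph{edge terms} and each $\tau S_j$ in $16$ \emph{site terms}. Every term is a unitary operator labelled by its edge or site, and any two terms commute or anticommute. The coefficients are bounded by $A$ for edge terms and by $2\tau\le4\le A$ for site terms. At most $256\Delta+16\le K$ terms touch a given site.

\textbf{2.} Divide $[0,1]$ into $l=\lceil2KA/\xi\rceil\le3KA/\xi$ equal steps. On one step, let $U_z$ be the propagator of $zG(s)$, for $0\le z\le1$. Duhamel's formula gives $\partial_zU_z=Q(z)U_z$ and $U_0=1$, where
\begin{equation}\label{eq:Q}
Q(z)=\sum_{i\ge0}z^i\int_{s_0<\dots<s_i}[G(s_i),[\dots,[G(s_1),G(s_0)]\dots]]\,ds_0\cdots ds_i
\end{equation}
and the times range over the step. Thus the propagator $U_1$ of the step is generated by $Q(z)$ over $z\in[0,1]$.

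Call a sequence of terms $c=(P_0,\dots,P_i)$ a \emph{chain of order $i$} if the label of each term after the first meets the label of an earlier one. The first $u$ terms of a chain touch at most $u+1$ sites. Hence there are at most
\[
KM\prod_{u=1}^iK(u+1)=MK^{i+1}(i+1)!
\]
chains of order $i$. Only chains contribute to~\eqref{eq:Q}. The nested commutator of a chain is either zero or $2^iP_c$, where $P_c=P_i\cdots P_0$ is unitary. Therefore
\begin{equation}\label{eq:chains}
Q(z)=\sum_cz^{i(c)}x_cP_c,\qquad|x_c|\le w_c:=\frac{2^i(A/l)^{i+1}}{(i+1)!},\qquad\sum_{i(c)=i}w_c\le\frac M2\xi^{i+1}.
\end{equation}

\textbf{3.} The Hermitian part of the order-zero term of $Q(z)$ is $\frac\tau l\sum_j\bar S_j$. Here $\bar S_j$ is the average of $S_j$ over the step, and it lies in $\Sset$ by convexity. In each higher order, the chains made only of edge terms add up to an integral of nested commutators of anti-Hermitian operators, which is anti-Hermitian. Every other chain contains a site term, so it has $|x_c|\le(4/A)w_c$. By~\eqref{eq:chains}, these chains contribute at most $(4/A)M\xi^2\le12K\xi M/l$ in norm. Hence
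\begin{equation}\label{eq:herm}
\tfrac12\big(Q(z)+Q(z)^*\big)\le\frac1l\Big(\tau\sum_j\bar S_j+12K\xi M\Big).
\end{equation}

\textbf{4.} Define $Q'(z)$ by deleting the chains of order $i\ge r$ and rounding each remaining $x_c$ towards zero to the lattice $\xi^rw_c(\mathbb Z+\ii\mathbb Z)$. Then
\[
Q(z)-Q'(z)=\sum_cy_c(z)P_c,\qquad|y_c(z)|\le\beta_c:=\begin{cases}2\xi^rw_c,&i(c)<r,\\ w_c,&i(c)\ge r.\end{cases}
\]
The numbers $\beta_c$ do not depend on the protocol. By~\eqref{eq:chains}, $\sum_c\beta_c\le3M\xi^{r+1}\le\eta M/l$. In particular, $Q'$ satisfies~\eqref{eq:herm} with $\kappa$ in place of $12K\xi$.

Put two generators in the same class if they give the same $Q'$ on every step. Each step retains at most $r\,r!\,MK^r$ chains, and each rounded coefficient takes at most $9\xi^{-2r}$ values. The logarithm of the number of classes is thus at most
\[
l\,r\,r!\,MK^r\ln(9\xi^{-2r})\le C_rK^{r+1}MA\xi^{-2}.
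\]

\textbf{5.} Concatenate the steps, so that $\tilde\Psi$ is the propagator of $Q$ over $[0,l]$. Its Dyson series around $Q'$ is
\[
\tilde\Psi=\sum_{u\ge0}\ \sum_{c_1,\dots,c_u}\ \int_{0<z_1<\dots<z_u<l}y_{c_1}(z_1)\cdots y_{c_u}(z_u)\,Y_{\mathbf c,\mathbf z}\,d\mathbf z.
\]
Here $Y_{\mathbf c,\mathbf z}$ is the propagator of $Q'$ with the unitaries $P_{c_1},\dots,P_{c_u}$ inserted at the times $z_1,\dots,z_u$. It depends on the protocol only through its class.

Let $\mu$ give $Y_{\mathbf c,\mathbf z}$ the weight $\beta_{c_1}\cdots\beta_{c_u}\,d\mathbf z$. Its mass is $\exp(l\sum_c\beta_c)\le e^{\eta M}$. The triangle inequality gives (a), and Lemma~\ref{lem:schatten} gives (b). For (c), let $Y_0$ be the term with $u=0$. The other terms have total weight at most $e^{\eta M}-1$, and each has norm at most $e^{(4+\kappa)M}$.
\end{proof}

\begin{corollary}\label{cor:net}
Fix $B,\delta>0$ and let $a=0$. For all sufficiently large $n$, all graphs, $4\le A\le2^{Bn}$ and $0<\tau\le2$, the set $\PP(A,\tau)$ is covered by at most $\exp(A2^{\delta n})$ sets of diameter at most $4^{-n}$ in the operator norm.
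\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:cover} with $\Delta=n$ and $\xi=2^{-\delta n/3}$. Choose $r$, independently of $n$, so that $\eta\le e^{-10n}$ for large $n$. Then $\kappa\le1$ for large $n$, and (c) gives $\|\tilde\Psi-Y_0\|\le e^{-4n}$.

Subdivide each class so that every tensor factor of $W$ varies by at most $e^{-9n}$. This multiplies the number of classes by $e^{O(n^2)}$. Since $\|\tilde\Psi\|\le e^{4n}$, each part has diameter at most $2e^{-4n}+ne^{-5n}\le4^{-n}$. The logarithm of the number of parts is at most $\operatorname{poly}(n)\,A2^{2\delta n/3}\le A2^{\delta n}$.
\end{proof}

\section{Proofs of the theorems}

The passage from high moments to a union bound over protocols follows the pattern of complexity bounds for designs~\cite{Brandao}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $Y$ be any operator on $\mathcal K$. Put $\Omega=\E\,(v_\psi v_\psi^*)^{\otimes k/2}$, where $v_\psi v_\psi^*$ is the projection on $v_\psi$ in $\mathcal K$. Since $\langle v_\psi,v_{\psi'}\rangle=|\langle\psi|\psi'\rangle|^2$, we have $\Tr\Omega^2=f_k^{nk}$. By the Cauchy--Schwarz inequality,
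\begin{equation}\label{eq:moment}
\E|Yv_\psi|^k=\Tr\big[(Y^*Y)^{\otimes k/2}\,\Omega\big]\le\|Y^*Y\|_2^{k/2}\,\|\Omega\|_2=\|Y\|_4^k\,f_k^{nk/2}.
\end{equation}

Apply Lemma~\ref{lem:cover} with
\[
\tau=\tau_*/2,\qquad A=2k^{1-\varepsilon},\qquad\xi=k^{-\varepsilon/3},\qquad r=\lceil3/\varepsilon\rceil.
\]
Then $\eta\le\kappa\le30Kk^{-\varepsilon/3}$, and the number $\mathcal N$ of classes satisfies $\ln\mathcal N\le2C_rK^{r+1}Mk^{1-\varepsilon/3}$. Choose $C(\varepsilon)$ so large that $k\ge\Delta^{C(\varepsilon)}$ implies
\[
A\ge4,\qquad\xi\le\tfrac12,\qquad\kappa\le\varepsilon/4,\qquad\ln\mathcal N\le\varepsilon Mk/4.
\]

For each class put $Z(\psi)=\int|Yv_\psi|\,d\mu(Y)$. Part (b) with $p=4$ gives $\|Y\|_4\le e^{\kappa M}(2q)^{M/2}$. By~\eqref{eq:moment} and Minkowski's integral inequality,
\[
(\E Z^k)^{1/k}\le e^{(\eta+\kappa)M}(2q)^{M/2}f_k^{n/2}.
\]
By (a), $\Lambda_{A,\tau}^k$ is at most the sum of $Z^k$ over the classes. Therefore
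\[
(\E\Lambda_{A,\tau}^k)^{1/k}\le e^{3\varepsilon M/4}(2q)^{M/2}f_k^{n/2}.
\]
Markov's inequality shows that, outside an event of probability at most $e^{-\varepsilon nk/4}$,
\[
\Lambda_{A,\tau}(\psi)\le\big(e^\varepsilon\sqrt{2q}\big)^a\big(e^\varepsilon\sqrt{2qf_k}\big)^n\le2^{a/2}\big(e^\varepsilon\sqrt{2qf_k}\big)^n.
\]
The last step uses $e^{1/10}\sqrt{2q}<1.37<\sqrt2$. The exceptional event does not depend on $\gamma$ or $J$. Since $\tau_*<2$, Lemma~\ref{lem:interp} applies with $\theta=\min\{1,\alpha k^{1-\varepsilon}\}$ and gives~\eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
The lower bound was proved in the Appendix. For the upper bound we use the following result of Chen et al.~\cite[Corollary~1.7]{Chen}. There are absolute constants $c_1,C_1>0$ such that, for even $m'$ and $2\le k\le c_12^{2m'/5}$, a random brickwork circuit on $m'$ qubits of depth at least $C_1m'k(\ln k)^7$ is a $k$-design with multiplicative error $\frac12$. In particular, its output $\chi$ satisfies
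\[
\E\,|\chi\rangle\langle\chi|^{\otimes k}\le2\,\E_{\rm Haar}|\chi\rangle\langle\chi|^{\otimes k}.
\]
For an independent copy $\chi'$ this implies
\begin{equation}\label{eq:frame}
\E|\langle\chi|\chi'\rangle|^{2k}\le2\binom{2^{m'}+k-1}{k}^{-1}\le2\,k!\,2^{-m'k}\le(k2^{-m'})^k.
\end{equation}

Let $\varepsilon=\min\{\delta/2,1/100\}$, and let $k$ be the largest even integer not exceeding $d^{1-\delta/2}$. Every patch has size $m'=O(\log d)$, and $k\le d\le2^{m'/4}$. If $C(\delta)$ is large enough, the design result applies to every patch and $k$ satisfies the hypothesis of Theorem~\ref{thm:general}. We may also assume that $\varepsilon k\ge4$ and $k^{1-\varepsilon}\ge d^{1-\delta}$.

Multiplying~\eqref{eq:frame} over the independent patches gives $f_k\le2^{-3/4}$. Since $\ln(2q)<0.4165$ and $\frac34\ln2>0.5198$,
\[
\ln\big(e^\varepsilon\sqrt{2qf_k}\big)\le0.01+\tfrac12(0.4165-0.5198)<-\tfrac1{25}.
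\]
The claim follows from Theorem~\ref{thm:general}.
\end{proof}

The two extensions stated after Theorem~\ref{thm:circuits} follow in the same way. First, $f_k^{nk}$ is the squared Hilbert--Schmidt norm of $\E|\psi\rangle\langle\psi|^{\otimes k}$. By convexity, it cannot increase when an independent random unitary is applied to $\psi$.

Second, for a brickwork circuit on all $n$ qubits, take $\varepsilon=1/100$ and a fixed even $k\ge\Delta^{C(\varepsilon)}$ with $\alpha k^{1-\varepsilon}\ge1$. At depth $C'n$ with $C'\ge C_1k(\ln k)^7$, the bound~\eqref{eq:frame} gives $f_k\le k^{1/n}/2$ for large $n$. It remains to note that $e^{1/100}\sqrt q<0.88$.

\begin{proof}[Proof of Theorem~\ref{thm:haar}]
The lower bounds on $F$ follow from~\eqref{eq:lowerhaar}. Put $N=2^n$ and fix a small $\delta>0$. We use L\'evy's inequality~\cite{Ledoux}: an $L$-Lipschitz function $g$ on the unit sphere of $\mathbb C^N$ exceeds $\E g+u$ with probability at most $2\exp(-cNu^2/L^2)$, for an absolute $c>0$. We also use the Haar average $\E\,v_\psi\langle v_\psi,X\rangle=(X+I\Tr X)/(N(N+1))$, which gives
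\begin{equation}\label{eq:haar2}
\E|Yv_\psi|^2=\frac{\|Y\|_2^2+|YI|^2}{N(N+1)}.
\end{equation}

\emph{The case $b\le1$.} Let $\Phi$ be the channel of the last $T=\tau_*/\gamma$ time units of a protocol. Then $\Phi^*\in\PP(A,\tau_*)$ with $A=\max\{4,2\tau_*/\alpha\}=2^{bn+o(n)}$. The fidelity of the protocol is at most $g_\Phi(\psi)^2$, where
\[
g_\Phi(\psi)=\max_{\rho}\langle\psi|\Phi(\rho)|\psi\rangle^{1/2}=\max_\rho\big\|\Phi(\rho)^{1/2}\psi\big\|
\]
and $\rho$ runs over all density matrices. The function $g_\Phi$ is $1$-Lipschitz, and $g_\Phi^2\le|\Phi^*v_\psi|$.

We have $\Phi^*I=I$, and Lemma~\ref{lem:schatten} gives $\|\Phi^*\|_2\le(2q)^n$. By~\eqref{eq:haar2} and $q^2>\frac12$,
\[
\E g_\Phi^4\le q^{2n}+2^{-n}\le2q^{2n},\qquad\text{so}\qquad\E g_\Phi\le2^{1/4}q^{n/2}.
\]
From each set of Corollary~\ref{cor:net} that contains such a $\Phi^*$, choose one. Within a set, $g_\Phi^2$ varies by at most $4^{-n}$. Apply L\'evy's inequality to the chosen channels with $u^2=2A2^{\delta n}/(cN)$. By the union bound, with probability at least $1-2\exp(-A2^{\delta n})$,
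\[
F(\psi)\le\big(2^{1/4}q^{n/2}+u\big)^2+4^{-n}\le2\sqrt2\,q^n+\frac4c\,A\,2^{(\delta-1)n}+4^{-n}.
\]
Recall that $q=2^{b_0-1}$. If $b<b_0$, choose $\delta<b_0-b$. Then the right-hand side is at most $3q^n$ for large $n$. If $b_0\le b\le1$, it is at most $2^{(b-1+\delta)n+o(n)}$, and $\delta$ is arbitrary.

\emph{The case $b>1$.} Take $\tau=1/n$ and $A=2^{(1-2\delta)n}$. Every $\Psi\in\PP(A,\tau)$ has $\|\Psi\|\le e^2$, so the function $\psi\mapsto|\Psi v_\psi|$ is $2e^2$-Lipschitz. Lemma~\ref{lem:schatten} and~\eqref{eq:haar2} give
\[
\E|\Psi v_\psi|^2\le\varphi(1/n)^{2n}+e^4/N\longrightarrow e^{-1}.
\]
Corollary~\ref{cor:net} provides a $4^{-n}$-net in $\PP(A,\tau)$ with at most $\exp(2^{(1-\delta)n})$ elements. Since $e^{-1/2}<0.61$, L\'evy's inequality and the union bound show that $\Lambda_{A,\tau}(\psi)\le0.7$ with probability tending to one. Lemma~\ref{lem:interp}, with $\theta=\min\{1,\alpha An/2\}$, then yields
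\[
1-F(\psi)\ge1-0.7^{\,\theta}\ge0.3\,\theta=2^{-(b-1+2\delta)n+o(n)}.
\]
Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
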